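# How Much Exploration Does Unbiased Pool Based Active Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UPAL algorithm of Ganti and Gray samples by uncertainty, corrects by importance weights, and explores uniformly with probability $\varepsilon_t$ in round $t$. With the logistic loss its risk estimate is unbiased even if $\varepsilon_t=0$. We ask how small $\varepsilon_t$ can be before the learned hypothesis stops converging. The answer lies beyond $1/t$, where the law of large numbers for importance sampling already fails for general query rules. For $\varepsilon_t\approx 1/(t\ln^b t)$, UPAL converges on every finite non-separable pool if and only if $b\le1$. On infinite pools in $\mathbb R^d$ it converges if $b<1/(2d)$, and it can diverge if $10/(d-1)<b<1$. If the labels are noisy and the features are spread over a convex set, it converges with no exploration at all. None of these results assumes that the logistic model is correct.

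## 1 Introduction

A pool based active learner sees unlabeled points and pays for each label it requests. A common strategy is to request labels near the current decision boundary. The labeled sample is then unrepresentative, and the learner may settle on a poor classifier. Importance weighting is the standard remedy. In UPAL (Ganti and Gray, 2011), the learner draws a point with probability proportional to the entropy of its predicted label, weights it by the inverse of that probability, and refits.

UPAL also mixes the uniform distribution into its queries, with a coefficient $\varepsilon_t$ that we call the *floor*. Ganti and Gray analyze the squared loss with $\varepsilon_t=t^{-1/4}$. Their experiments use the logistic loss with $\varepsilon_t=1/t$. Under the logistic loss every point has positive entropy, so their unbiasedness theorem holds with no floor. Is the floor needed, and if so, how large must it be?

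General results on adaptively collected data allow floors $t^{-\kappa}$ with $\kappa<1$ (Bibaut et al., 2021; Hadad et al., 2021). They apply to every query rule, and for that reason they cannot reach $1/t$. A point held at that floor receives a weight of order $t$ whenever it is drawn, so its average weight cannot converge to its mean. To go further one has to use the feedback between the hypothesis and the queries.

### 1.1 Contributions

Write $\varepsilon^{(b)}_t=1/\big(t(1+\ln t)^b\big)$.

1. Theorem 1 shows that on finite pools the critical exponent is $b=1$. About $\ln\ln T$ exploratory rounds among the first $T$ suffice. With a summable floor, UPAL can misclassify all but one point forever, although its risk estimate is unbiased in every round.

2. Theorem 2 shows that infinite pools need more exploration, by an amount that depends on the dimension. Every $b<1/(2d)$ works. In particular, the floor $1/t$ of the original experiments works in all dimensions. Every $b\in(0,1)$ fails in dimension $d>1+10/b$.

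3. Theorem 3 shows that label noise can replace exploration. For a regular feature distribution and any noise bounded away from zero, UPAL converges with $\varepsilon_t=0$.

4. In all the convergent cases with a vanishing floor, the excess risk is $O_P(1/t)$, and the limit law does not depend on the floor (Corollary 1).

## 2 Algorithm Design

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,+1\}$. For a *finite pool*, $\mathcal D$ is uniform on $n$ labeled points, and a repeated query reuses its label. For an *infinite pool*, $\mathcal D$ is arbitrary. The learner then knows the law of $x$ and buys a fresh label in every round.

Put $\sigma(m)=1/(1+e^{-m})$, $\phi(m)=\ln(1+e^{-m})$ and $L(h)=\mathbb E\,\phi(yh^Tx)$. The entropy of a label with probability $\sigma(m)$ is
$$u(m)=\phi(|m|)+|m|\,\sigma(-|m|).$$
Let $Z(h)=\mathbb E\,u(h^Tx)$.

**Algorithm 1** (UPAL with the logistic loss, floors $\varepsilon_t\in[0,1]$ and ridge parameter $\lambda>0$). Set $h_0=0$. For $t=1,2,\dots$:

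1. Set $q_t(x)=\varepsilon_t+(1-\varepsilon_t)\,u(h_{t-1}^Tx)/Z(h_{t-1})$.
2. Draw $(x_t,y_t)$ from $q_t\,d\mathcal D$ and give it weight $w_t=1/q_t(x_t)$.
3. Let $h_t$ minimize $F_t(h)=\sum_{t'\le t}w_{t'}\phi(y_{t'}h^Tx_{t'})+\lambda\|h\|^2$.

In the notation of Ganti and Gray, $q_t(x_i)=np_i^t$ and $\varepsilon_t=np^t_{\min}$. Their experiments also use a ridge term, without which the early minimizers do not exist. We keep $\lambda$ fixed, and we let the algorithm run indefinitely instead of stopping at a budget.

For $m,r\ge0$ we have $u'(m)=-m\sigma(m)\sigma(-m)$, and
$$\tfrac12(1+m)e^{-m}\le u(m)\le(1+m)e^{-m},\qquad e^{-r}\le\frac{u(m+r)}{u(m)}\le4e^{-r/2}.\tag{1}$$
Also $u(m)\ge e^{-|m|}\ln2$ and $Z\le\ln2$. Hence
$$q_t(x)\ge\varepsilon_t\qquad\text{and}\qquad q_t(x)\ge e^{-|h_{t-1}^Tx|}.\tag{2}$$
Theorems 1(a) and 2(a) use no other property of the query rule.

### 2.1 The case of squared loss

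With the squared loss, UPAL estimates the label probability by clipping $h^Tx$ to $[0,1]$. The entropy can then vanish, and the second bound in (2) is lost. The floor $1/t$ is too small in this case.

**Proposition 1.** *Use the squared loss and $0<\varepsilon_t\le1/t$ on the pool $x=(1,1,-1)$ with all labels $+1$. Then $h_t$ converges to the pool minimizer $1/3$ with probability zero.*

*Proof.* Let $z_i(t)$ be the total weight of point $i$, so that $h_t=(z_1+z_2-z_3)/(z_1+z_2+z_3+\lambda)$. Suppose $h_t\to1/3$. Eventually points 1 and 2 each have query probability at least $1/3$, so $z_1/t$ and $z_2/t$ tend to $1/3$ almost surely. This forces $z_3/t\to1/3$. But point 3 eventually has zero entropy, so $z_3$ changes only by jumps of size $1/\varepsilon_t\ge t$. These two facts are incompatible. ∎

From now on the loss is logistic.

## 3 Locating the critical floor

### 3.1 Main results

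The following statements hold for every $\lambda>0$. The assumptions are listed in Section 3.2, and $h^*$ denotes the minimizer of $L$.

**Theorem 1 (finite pools).**

(a) *If $\varepsilon_t\ge c\,\varepsilon_t^{(1)}$ for some $c>0$, then $h_t\to h^*$ almost surely on every finite pool satisfying A1.*

(b) *Suppose $\sum_t\varepsilon_t<\infty$. For every $n\ge2$ there is a pool of $n$ points in $\mathbb R$, satisfying A1, on which the following has positive probability: only one point is ever queried, the other $n-1$ are always misclassified, and $L(h_t)\to\infty$.*

**Theorem 2 (infinite pools).**

(a) *If $\varepsilon_t\ge c\,\varepsilon_t^{(b)}$ for some $c>0$ and $b<1/(2d)$, then $h_t\to h^*$ almost surely for every $\mathcal D$ satisfying A0 and A1.*

(b) *Let $0<b<1$, $d>1+10/b$ and $\varepsilon_t=\varepsilon_t^{(b)}$. There is a $\mathcal D$ satisfying A0 and A1 for which $L(h_t)\to\infty$ with positive probability.*

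**Theorem 3 (noisy labels).** *Under A0, A2 and A3, UPAL with $\varepsilon_t\equiv0$ satisfies $h_t\to h^*$ almost surely.*

**Corollary 1.** *In Theorems 1(a), 2(a) and 3, suppose also that $\varepsilon_t\to0$. Put $q^*(x)=u(h^{*T}x)/Z(h^*)$, $H=\nabla^2L(h^*)$ and $\Sigma=\mathbb E[\phi'(yh^{*T}x)^2xx^T/q^*(x)]$. Then*
$$\sqrt t\,(h_t-h^*)\Rightarrow N(0,H^{-1}\Sigma H^{-1}),\qquad L(h_t)-L(h^*)=O_P(1/t).$$

### 3.2 Assumptions and notation

- **A0** (Bounded features) $\|x\|$ is bounded.
- **A1** (Non-separability) $\mathbb P(yv^Tx<0)>0$ for every $v\ne0$.
- **A2** (Noise) $\eta_0\le\mathbb P(y=1\mid x)\le1-\eta_0$ for some $\eta_0>0$.
- **A3** (Regular marginal) The law $P$ of $x$ is supported on a compact convex set $\mathcal X$ that spans $\mathbb R^d$. Its density with respect to Lebesgue measure on the affine hull of $\mathcal X$ lies between two positive constants on $\mathcal X$.

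A1 is the usual condition for $h^*$ to exist and be unique (Albert and Anderson, 1984). It also gives $L(h)\to\infty$ as $\|h\|\to\infty$. A2 and A3 imply A1, and A3 allows an intercept coordinate. Rescaling $x$ only changes $\lambda$, so we take $\|x\|\le1$ except in the proof of Theorem 2(b).

**Notation.**

1. Put $a=yx$, and let $\mu$ be its law. The *margin* of $a$ is $h^Ta$. Since $u$ is even, $q_t$ is also a function of $a$.
2. The weighted sample is $\nu_t=\sum_{t'\le t}w_{t'}\delta_{a_{t'}}$, and $W_t$ is its total mass. In each round, $\nu_t(B)$ grows by $\mu(B)$ in conditional expectation.
3. Given sets $B_1,\dots,B_J$, put $\pi=\min_j\mu(B_j)$ and $M_t=\min_j\nu_t(B_j)$. The *imbalance* is $\Gamma_t=W_t/M_t$.
4. The letters $c,C$ denote positive constants that may depend on $\mathcal D$, $\lambda$ and the floor.

Comparing $h_t$ with $0$ gives
$$\lambda\|h_t\|^2\le F_t(h_t)\le W_t.\tag{3}$$

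### 3.3 Overview of the proofs

1. Lemma 1 bounds $\|h_t\|$ by the imbalance. The bound is linear in general and logarithmic on a finite pool. This difference produces the two thresholds.
2. By Lemma 2, one moment of small imbalance suffices. After it, (2) keeps all query probabilities large, which keeps the imbalance small.
3. Lemma 3 shows that the floor produces such moments. This gives Theorems 1(a) and 2(a).
4. For Theorem 2(b) we build $d$ clusters such that the lightest is always far on the wrong side of the boundary. An exploratory query only passes this role to another cluster. Escape requires $d$ such queries in quick succession, and with positive probability they never come.
5. For Theorem 3 we follow the set of hypotheses whose average absolute margin on the well-sampled data is small. Noise keeps $h_t$ in a multiple of this set. Sampling from a narrow band would shrink its volume to zero, which is impossible for bounded features.

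### 3.4 Full proofs

#### Convergence with a floor

**Lemma 1.** *Assume A0 and A1.*

(a) *There are $J\le2d$ sets with $\pi>0$ for which $\|h_t\|\le C\Gamma_t$.*

(b) *On a finite pool, let the $B_j$ be the distinct values of $a$. Then $\|h_t\|\le C\ln(7\Gamma_t)$.*

*Proof.* (a) By A1, the origin is interior to the convex hull of the support of $\mu$. By Steinitz's theorem, it is interior to the hull of at most $2d$ support points. Let the $B_j$ be small balls around them. For every unit vector $v$, some $B_j$ lies in $\{a:v^Ta\le-c\}$. Thus $F_t(h)\ge cM_t\|h\|$, and (3) applies.

(b) Let $a_1,\dots,a_J$ be the distinct values, $z_i$ their weights, and $m_i=h_t^Ta_i$. For a set $S$ of indices, let $\Pi_S$ be the orthogonal projection onto $\mathrm{span}\{a_i:i\in S\}$. There are finitely many $S$, so there is a $K\ge2$ with
$$\max_i|a_i^T\Pi_Sh|\le\tfrac K2\max_{i\in S}|a_i^Th|\qquad\text{for all }S\text{ and }h.$$

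Put $A=\ln(7\Gamma_t)$. One of the intervals $(AK^j,AK^{j+1}]$, $0\le j\le J$, contains no $|m_i|$. For that $j$, let $S=\{i:|m_i|\le AK^j\}$ and $v=h_t-\Pi_Sh_t$. Then $v^Ta_i=0$ on $S$, and $v^Ta_i/m_i\in[\frac12,\frac32]$ off $S$. Stationarity of $F_t$ in direction $v$ gives
$$\sum_{i\notin S}z_i\sigma(-m_i)\,v^Ta_i=2\lambda\|v\|^2\ge0.$$
The positive terms total at most $\frac32W_tAe^{-A}=\frac3{14}M_tA$. Any negative term is at most $-\frac14M_tA$, so there is none. Hence every $m_i\ge-AK^J$. By A1, $\min_im_i\le-c\|h_t\|$. ∎

**Lemma 2.** *Let $\|h_t\|\le g(\Gamma_t)$ be either bound of Lemma 1. Suppose that almost surely there are times $t$, with $M_t$ arbitrarily large, at which*
$$g(3\Gamma_t/\pi)\le\tfrac12\ln M_t.\tag{4}$$
*Then $h_t\to h^*$ almost surely.*

*Proof.* Let $\tau$ be the first time at which (4) holds with $M:=M_\tau\ge M_0$. For $B$ equal to one of the $B_j$ or to $\mathbb R^d$, consider the martingale
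$$Y_k(B)=\nu_{\tau+k}(B)-\nu_\tau(B)-k\mu(B).$$
Stop at the first $k$ for which some $|Y_k(B)|$ exceeds $(M+k\pi)/2$. Before then,
$$\Gamma_{\tau+k}\le\frac{3(W_\tau+k)}{M+k\pi}\le\frac{3\Gamma_\tau}\pi .$$
By (4) and (2), the next weight is at most $\sqrt M$, and so is the conditional variance of the next increment. By the Hájek–Rényi–Chow inequality, the conditional probability of ever stopping is at most
$$4(J+1)\sum_{k\ge1}\frac{\sqrt M}{(M+k\pi)^2}\le CM_0^{-1/2}.$$
Since $M_0$ is arbitrary, $(h_t)$ is almost surely bounded.

The weights are then bounded too. The martingale strong law gives $F_t(h)/t\to L(h)$ for all rational $h$. By convexity the convergence is locally uniform, so $h_t\to h^*$. ∎

**Lemma 3.** *Let $Y$ be the weight that a set $B$ receives during a fixed interval of rounds. Let $\omega>0$, choose $0<e_t\le\min(\varepsilon_t,1/\omega)$, and let $S$ be the sum of the $e_t$ over the interval. Conditionally on the earlier rounds,*
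$$\mathbb P(Y<\omega)\le e^{1-\mu(B)S/2}.$$
*If $S\le1$, then also $\mathbb P\big(Y\ge\mu(B)S\omega/8\big)\ge\mu(B)S/8$.*

*Proof.* The function $q\mapsto q(1-e^{-1/(q\omega)})$ is increasing, and it is at least $e_t/2$ at $q=e_t$. So the weight $X_t$ received in round $t$ satisfies $\mathbb E[e^{-X_t/\omega}\mid\text{past}]\le1-\mu(B)e_t/2$. Hence $\mathbb Ee^{-Y/\omega}\le e^{-\mu(B)S/2}$, and Markov's inequality gives the first claim. If $S\le1$, then $\mathbb E\min(1,Y/\omega)\ge\mathbb E(1-e^{-Y/\omega})\ge\mu(B)S/4$, which gives the second. ∎

**Proof of Theorem 1.** (a) We may take $c\le1$. Fix a small $\eta>0$. Split $(T,T^{1+\eta}]$ into $J$ intervals of equal logarithmic length. Apply Lemma 3 to $B_j$ on the $j$th interval, with $\omega=T$ and $e_t=c\varepsilon^{(1)}_t$. Each $S$ lies between a positive constant and 1. Thus $M_{\lfloor T^{1+\eta}\rfloor}\ge c'T$ with conditional probability bounded below.

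Along a sequence of disjoint such ranges, this almost surely happens infinitely often. By Lemma A(a) in the appendix, $W_t\le t^{1+\eta}$ for all large $t$. At the successful times the imbalance is therefore at most $T^{4\eta}$. If $\eta$ is small enough, (4) holds with the bound of Lemma 1(b).

(b) Take $a_1=1/3$ and $a_2=\dots=a_n=-1$. Follow the history in which only the first point is queried. Its margin $m_t>0$ solves $W_t\sigma(-m_t)=18\lambda m_t$, and $W_t\ge t/n$. Hence $m_t\ge(1-o(1))\ln t$.

The probability of leaving this history in round $t+1$ is less than 1. By (1), it is at most
$$\varepsilon_{t+1}+n\,\frac{u(3m_t)}{u(m_t)}\le\varepsilon_{t+1}+6ne^{-2m_t}.$$
These bounds are summable, so the history continues forever with positive probability. On it $h_t\to+\infty$. ∎

**Proof of Theorem 2(a).** Increasing $b$ if necessary, assume $0<bJ<1$. Choose $\gamma$ with $\max(bJ,1-bJ)<\gamma<1$.

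Split $(2^k,2^{k+1}]$ into $J$ nearly equal intervals, and apply Lemma 3 with $e_t=1/\omega=c2^{-k}k^{-b}$. With conditional probability at least $ck^{-bJ}$ we get $M_{2^{k+1}}\ge c2^k$. By Markov's inequality, the total weight added in these rounds exceeds $k^\gamma2^k$ with conditional probability at most $k^{-\gamma}$. So for large $k$ the event
$$\{M_{2^{k+1}}\ge c2^k,\ \ W_{2^{k+1}}\le2k^\gamma2^k\}$$
has conditional probability at least $\frac c2k^{-bJ}\,\mathbf 1\{W_{2^k}\le k^\gamma2^k\}$.

The sum of these bounds diverges almost surely. Indeed $\sum k^{-bJ}=\infty$, while the omitted terms have expected sum at most $\sum k^{-bJ-\gamma}<\infty$. By the conditional Borel–Cantelli lemma, the event occurs infinitely often. On it the imbalance is $O(k^\gamma)$ and $\ln M_{2^{k+1}}\ge ck$, so (4) holds for large $k$. ∎

#### Divergence on an infinite pool

Fix $b$ and $d$ as in Theorem 2(b), and put
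$$\theta=\frac{b(1-b)}{10},\qquad\alpha=\frac4{b-\theta},\qquad\delta=\frac1{4d}.$$
Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors and $\mathbf e$ their sum. Let $\mu$ be the uniform mixture of the following $d+2$ components.

- The origin.
- The *spike* $a=-U^{-\alpha}\mathbf e$, where $\mathbb P(U>v)=e^{1-v}$ for $v\ge1$.
- For $i=1,\dots,d$, the *cluster* $a=\mathbf e_i-\xi\mathbf e$, where $\xi$ has density proportional to $\exp\big(-\frac1\xi-\frac1{\delta-\xi}\big)$ on $(0,\delta)$.

Take $y$ to be a fair sign independent of $a$, and $x=ya$. For $h$ with coordinates $h^{(i)}$, put $R=-\sum_ih^{(i)}$. Margins equal $U^{-\alpha}R$ on the spike and $h^{(i)}+\xi R$ on cluster $i$.

A1 holds. If $R<0$, the spike is misclassified. If $R\ge0$ and $h\ne0$, the cluster with the smallest $h^{(i)}$ is misclassified. The atom at the origin gives $Z\ge(\ln2)/(d+2)$, so
$$1/(d+2)\le w_t\le1/\varepsilon_t.\tag{5}$$

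At time $t$ write
$$s=\ln t,\qquad\ell_-=s^{b-\theta},\qquad\ell_+=s^{b+\theta},\qquad\bar R_t=(3\ell_+)^{\alpha+1}.$$
Since $b+(2\alpha+1)\theta<1$,
$$\ell_-^\alpha=s^4,\qquad\ell_+=o(s),\qquad\ell_-^{-\alpha}\bar R_t=o(s).\tag{6}$$

Let $R_t$ be the value of $R$ at $h_t$, and let $G_t$ be the weight of the lightest cluster. Call round $t$ *far* if $|h_{t-1}^Ta_t|\ge3\ln t$, and *near* otherwise. Fix a large $t_0$, and let
$$A_{i,t}=\sum_{t_0<t'\le t}\mu\{a\in\text{cluster }i:\ |h_{t'-1}^Ta|<3\ln t'\}.$$

**Lemma 4.** *For all sufficiently large $t_0$, the following hold together with positive probability.*

*(E0) At time $t_0$, each cluster has weight in $[t_0e^{-4\ell_-},t_0e^{-3\ell_-}]$, and the spike points with $U\in[2\ell_-,3\ell_-]$ have weight at least $t_0e^{-\ell_-}$.*

*For every $t\ge t_0$:*

*(E1) $W_t\le ts^3$, and the spike points with $U\ge3\ell_+$ have weight at most $te^{-2\ell_+}$.*

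*(E2) $G_t\ge te^{-\ell_+}$.*

*(E3) Fewer than $d$ rounds in $\big(\max(t_0,te^{-3\ell_-}),\,t\big]$ are far.*

*(E4) Every subinterval $I$ of the spike or of a cluster satisfies*
$$\nu_t(I)\ge\tfrac12\sum_{t_0<t'\le t}\mu\big(I\cap\{q_{t'}\ge t'^{-1/2}\}\big)-t^{0.9}.$$

*(E5) The near rounds in $(t_0,t]$ give cluster $i$ total weight at most $s^3(A_{i,t}+\sqrt t)$.*

*Proof.* Prescribe the first $t_0$ rounds as follows.

1. Query each cluster in turn until its weight reaches $t_0e^{-4\ell_-}$.
2. Query $\{U\in[2\ell_-,3\ell_-]\}$ until its weight reaches $t_0e^{-\ell_-}$.
3. Query the origin, whose weights are at most 1, until time $t_0$.

By (5), a target weight $\omega$ is reached by round $C\omega$ and is overshot by at most $C\omega\ln t_0$. This prescription has positive probability, and it gives (E0) and $W_{t_0}\le3t_0$. We condition on any such history and show that (E1)–(E5) fail with probability $o(1)$ as $t_0\to\infty$.

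(E1) and (E5) follow from Lemma A(a) with $K=\sqrt{t_0}$. For the second part of (E1), count the weight of round $t'$ when $U\ge3\ell_+(t')$. The conditional means sum to at most $Cte^{-3\ell_+(t)}$, because $\sqrt t\,e^{-3\ell_+(t)}$ is eventually increasing.

For (E2), put $\tau_j=\lceil e^j\rceil$ and $\omega_j=\tau_je^{-\ell_+(\tau_j)/2}$, and consider $t\in[\tau_j,\tau_{j+1}]$. If $\omega_j<t_0$, then (E0) already gives (E2). Otherwise apply Lemma 3 on $(\omega_j,\tau_j]$ with $e_t=\varepsilon_t$. Here $S\ge cj^\theta$. So every cluster receives weight at least $\omega_j\ge te^{-\ell_+(t)}$, except with probability $Ce^{-cj^\theta}$, which is summable.

For (E3), round $t$ is far with conditional probability at most $\varepsilon_t+Cu(3\ln t)\le2\varepsilon_t$. Cut the axis of $\ln t$ at the points $s_0=\ln t_0$, $s_{j+1}=s_j+s_j^{b-\theta}$. Each range in (E3) lies in five consecutive pieces. These contain $d$ far rounds with probability at most $(\sum2\varepsilon_t)^d\le Cs_j^{-\theta d}$. The total is at most $C\int_{\ln t_0}^\infty s^{-\theta d-b+\theta}\,ds$. This tends to zero because $\theta(d-1)>1-b$.

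For (E4), apply Lemma A(b) with $\omega=\sqrt t$ and $z=t^{0.3}$ to the $O(t^2)$ intervals whose endpoints are $j/t$-quantiles of a component. Shrinking an arbitrary interval to one of these changes the sum in (E4) by at most 2. The failure probabilities $Ct^2e^{-t^{0.3}}$ are summable. ∎

The rest of the argument is deterministic on this event. At time $t$, give a sampled point with weight $w$ and current margin $m$ the *force* $w\sigma(-m)$. Let $f_i$ be the total force on cluster $i$. Let $f_0$ be the sum over the spike of force times $U^{-\alpha}$.

**Lemma 5.** *On the event of Lemma 4, for all $t\ge t_0$:*

(i) *$f_0,f_1,\dots,f_d\le2G_t$.*

(ii) *If $R_t\ge s^4$, then any query to a lightest cluster makes round $t+1$ far.*

(iii) *$R_t\le\bar R_t$.*

*Proof.* The equation $\nabla F_t(h_t)=0$ says that $f_i-2\lambda h_t^{(i)}$ has the same value $f$ for $i=1,\dots,d$. This value is $f_0$ plus the sum over all clusters of force times $\xi$. Hence
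$$f_0\le f\le f_0+\delta\sum_{i\ge1}f_i=f_0+f/4-2\lambda\delta R_t.\tag{7}$$
By (3), (E1) and (E2), $4\lambda\|h_t\|\le G_t$. For a lightest cluster $j$,
$$f\le G_t-2\lambda h_t^{(j)}.\tag{8}$$
This gives (i).

Since $\bar R_t\ge s^4$, we may now assume $R_t\ge s^4$. Some cluster $i$ has $h_t^{(i)}\le-R_t/d$, so all its margins are at most $-3R_t/(4d)$. Its force is then within 1 of its weight, and
$$f\ge G_t-1+2\lambda R_t/d.\tag{9}$$
Comparing (8) with (9) gives $h_t^{(j)}\le-R_t/(2d)$. All margins on cluster $j$ are therefore at most $-R_t/(4d)$, which proves (ii).

By (7), (9) and (E2), $f_0\ge\frac34G_t\ge\frac34te^{-\ell_+}$. If $R_t>\bar R_t$, then spike points with $U<3\ell_+$ have margin above $3\ell_+$. In that case (E1) gives $f_0\le ts^3e^{-3\ell_+}+te^{-2\ell_+}$, a contradiction. This proves (iii). ∎

**Proof of Theorem 2(b).** On the event of Lemma 4, we show by induction that
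$$G_T\le Te^{-2\ell_-}\qquad\text{and}\qquad R_T\ge s^4\tag{10}$$
for all $T\ge t_0$. This implies $\|h_T\|\to\infty$ and proves the theorem. Assume (10) at all times in $[t_0,T)$. Below, $s$ and $\ell_\pm$ refer to time $T$.

*Step 1: near rounds add little weight.* Fix a cluster $i$ and a round $t\in(t_0,T]$. The real values of $\xi$ with absolute margin below $3\ln t$ form an interval $N$ of length at most $7(\ln t)^{-3}$.

If $\frac1\xi+\frac1{\delta-\xi}>\ln t$ throughout $N\cap(0,\delta)$, then $N$ has mass at most $C/t$. Otherwise $N$ lies in $(0,\delta)$, at distance at least $1/(2\ln t)$ from both ends. The logarithmic derivative of the density is then $O(\ln^2t)$ on $N$, so the density varies there by at most a factor 2.

Partition the line into cells of length $1/\bar R_T$. In the second case, Lemma 5(iii) lets us choose a cell $D\subseteq N$ on which the margin lies in $[-2,0]$. Then $\mu(N)\le\bar R_T\,\mu(D)$, and $q_t\ge e^{-2}$ on $D$.

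Suppose a cell $D$ is chosen $n_D$ times, the last time in round $t$. Its margins at time $t-1$ are nonpositive, so $\nu_{t-1}(D)\le2f_i\le4G_{T-1}$. By (E4) and (E2), $n_D\mu(D)\le9G_{T-1}$. At most $\bar R_T$ cells are ever chosen, so
$$A_{i,T}\le9\bar R_T^2G_{T-1}+C\ln T.$$
The same argument applies with any earlier time in place of $T$. By (E5), for each $t\in(t_0,T]$, the near rounds in $(t_0,t]$ give cluster $i$ weight at most $s^CG_{t-1}$.

*Step 2: some cluster stays light.* Let $T'=\max(t_0,\lfloor Te^{-3\ell_-}\rfloor)$. By (E0) and (E1), every cluster has weight at most $\Omega=s^3Te^{-3\ell_-}$ at time $T'$. By (E3), some cluster receives no far query in $(T',T]$. Applying Step 1 to that cluster gives
$$G_t\le\Omega+s^CG_{t-1}\qquad(T'<t\le T).$$
By Lemma 5(ii), $G_t=G_{t-1}$ unless round $t$ is far, and fewer than $d$ of these rounds are far. Hence $G_T\le d\,s^{Cd}\,\Omega\le Te^{-2\ell_-}$.

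*Step 3: the spike keeps $R$ large.* Let $I=\{\ell_-\le U\le3\ell_-\}$, so that $\mu(I)\ge ce^{-\ell_-}$. In each round $t\in(t_0,T]$, the margins on $I$ lie in $[0,\frac12\ln t]$, by the induction hypothesis, Lemma 5(iii) and (6). Thus $q_t\ge t^{-1/2}$ on $I$. It follows that
$$\nu_T(I)\ge cTe^{-\ell_-},$$
by (E4) if $T\ge2t_0$ and by (E0) otherwise.

Suppose $R_T<s^4=\ell_-^\alpha$. Then all margins on $I$ are at most 1, so
$$f_0\ge cTe^{-\ell_-}(3\ell_-)^{-\alpha}>2Te^{-2\ell_-}\ge2G_T.$$
This contradicts Lemma 5(i). The three steps also cover the base case $T=t_0$, so (10) holds for all $T$. ∎

#### Convergence without a floor

**Lemma 6.** *Assume A3. Fix $h$ and $\omega\ge e$. Let $q(x)=u(h^Tx)/Z(h)$, and define the band $K=\{x\in\mathcal X:q(x)\ge1/\omega\}$. With constants independent of $h$ and $\omega$:*

(a) *For $\kappa\ge1$, $\int\min(1,\omega^\kappa q)\,dP\le C\kappa^dP(K)$.*

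(b) *If $K\ne\mathcal X$, then $\int_K|h^Tx|\,dP\ge c\,P(K)\ln\omega$.*

*Proof.* Let $|h^Tx|$ attain its minimum $m_0$ over $\mathcal X$ at $x_0$. Define $\Delta>0$ by $u(m_0+\Delta)=Z(h)/\omega$. Since $Z(h)\le u(m_0)$, (1) gives $\Delta\ge\ln\omega\ge1$. The band is the convex set $\{x\in\mathcal X:|h^Tx|\le m_0+\Delta\}$.

(a) For $j\ge1$, contracting $\{x\in\mathcal X:|h^Tx|\le m_0+j\Delta\}$ toward $x_0$ by the factor $j$ maps it into $K$. Its mass is therefore at most $Cj^dP(K)$. Outside this set, for $j\ge2\kappa$, (1) gives
$$\omega^\kappa q\le4\omega^{\kappa-1}e^{-(j-1)\Delta/2}\le4e^{-(j-2\kappa)/2}.$$
Summing over integers $j$ proves (a).

(b) By connectedness, $K$ contains a point $x_1$ with $|h^Tx_1|=m_0+\Delta$. The set $\frac34x_1+\frac14K\subseteq K$ has mass at least $cP(K)$, and $|h^Tx|\ge\Delta/2$ on it. ∎

**Proof of Theorem 3.** We measure time by the mass that has been well sampled. Put $V_0=e^4$ and
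$$K_t=\{x\in\mathcal X:q_t(x)\ge V_{t-1}^{-1/4}\},\qquad V_t=V_{t-1}+P(K_t).$$
Define the increasing sequence of norms
$$N_t(h)=V_0\int|h^Tx|\,dP+\sum_{t'\le t}\int_{K_{t'}}|h^Tx|\,dP .$$

First, $V_t\to\infty$ almost surely. Otherwise Lemma 6(a) gives $\sum\mathbb E[\min(w_t,1)\mid\text{past}]<\infty$, so $W_t$ is bounded. Then $h_t$ is bounded by (3). This bounds the weights away from zero, a contradiction.

Let $\tau_k$ be the first $t$ with $V_t\ge2^k$. Call $(\tau_k,\tau_{k+1}]$ *epoch* $k$.

*Step 1: the total weight is often comparable to $V_t$.* By Lemma 6(a),
$$\sum_{t\le\tau_{k+1}}\mathbb E[\min(w_t,4^k)\mid\text{past}]\le C\sum_{t\le\tau_{k+1}}\Big(\frac k{\ln V_{t-1}}\Big)^dP(K_t)\le C2^k.$$
For the last bound, treat the rounds with $V_{t-1}\le2^{k/2}$ separately.

Given $\Lambda\ge1$, call epoch $k$ *good* if $W_{\tau_{k+1}}\le\Lambda2^k$. For large $k$ this fails with probability at most $C/\Lambda$. By Fatou's lemma and Markov's inequality, the good epochs have upper density at least $1/2$ with probability at least $1-2C/\Lambda$. So almost surely this holds for some integer $\Lambda$.

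*Step 2: noise confines $h_t$.* For a unit vector $v$ and $t\le\tau_{k+1}$, consider
$$w_t\max(0,-v^Ta_t)\,\mathbf 1\{x_t\in K_t\}.$$
This variable is at most $2^{(k+1)/4}$. By A2, its conditional mean is at least $\eta_0\int_{K_t}|v^Tx|\,dP$. Apply Lemma A(b) with $z=k^2$ to each $v$ in a $4^{-k}$-net of the sphere. The net has at most $e^{Ck}$ points, so almost surely only finitely many $k$ have a failure.

Since $\phi(m)\ge\max(0,-m)$, in every late good epoch
$$F_t(h)\ge\tfrac12\eta_0N_t(h)-2^{0.3k}\|h\|\qquad\text{for all }h\text{ and }t\le\tau_{k+1}.$$
By (3), $F_t(h_t)\le\Lambda2^k$ and $\|h_t\|\le(\Lambda2^k/\lambda)^{1/2}$. Therefore
$$N_{\tau_k}(h_t)\le C\Lambda2^k\qquad(\tau_k\le t\le\tau_{k+1}).\tag{11}$$

*Step 3: narrow bands shrink a volume.* Let $\mathcal B_k=\{h:N_{\tau_k}(h)\le2^k\}$. For large $k$ this bounded set contains the Euclidean ball of radius $1/2$. Also $\mathcal B_{k+1}\subseteq2\mathcal B_k$.

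Call epoch $k$ *full* if at least $2^{k-2}$ of its rounds have $K_t=\mathcal X$. Consider a late good epoch that is not full. Its rounds with $K_t\ne\mathcal X$ satisfy $\sum P(K_t)\ge2^{k-2}$.

Take an Auerbach basis $v_1,\dots,v_d$ of $\mathcal B_k$. By (11), the coordinates of $h_{t-1}$ in this basis are at most $C\Lambda$ in absolute value. For each round with $K_t\neq\mathcal X$, Lemma 6(b) then gives
$$\sum_j\int_{K_t}|v_j^Tx|\,dP\ge ck\,P(K_t)/\Lambda.$$
Summing over these rounds, $N_{\tau_{k+1}}(v_j)\ge ck2^k/\Lambda$ for some $j$.

In the coordinates of this basis, the central chord of $\mathcal B_{k+1}$ along $v_j$ has length at most $C\Lambda/k$. By symmetry and convexity, no parallel chord is longer. Moreover $\mathcal B_{k+1}\subseteq[-2,2]^d$, while $\mathcal B_k$ contains the unit cross-polytope. Hence
$$\mathrm{vol}(\mathcal B_{k+1})\le(C\Lambda/k)\,\mathrm{vol}(\mathcal B_k).$$

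In every epoch the volume grows by at most the factor $2^d$. If only finitely many good epochs were full, Step 1 would force the volume to zero along a subsequence. This is impossible, so infinitely many good epochs are full.

*Step 4: conclusion.* Take the sets $B_j$ of Lemma 1(a). Apply Lemma A(b), with $z=k^2$, to $w_t\mathbf 1\{a_t\in B_j,\ K_t=\mathcal X\}$ for $t\le\tau_{k+1}$. Almost surely, every late full epoch ends with $M_{\tau_{k+1}}\ge c2^k$. If the epoch is also good, then $\Gamma_{\tau_{k+1}}\le C\Lambda$, and (4) holds. Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Since $h_t\to h^*$, the densities $q_t$ converge uniformly to $q^*$, which is bounded below. Because $\nabla L(h^*)=0$, the process $\nabla F_t(h^*)-2\lambda h^*$ is a martingale. Its conditional increment covariances tend to $\Sigma$, and the uniform convergence of $q_t$ gives the conditional Lindeberg condition. Thus $\nabla F_t(h^*)/\sqrt t\Rightarrow N(0,\Sigma)$.

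The strong law gives $\nabla^2F_t(h^*)/t\to H$, and the third derivatives of $F_t/t$ are $O(W_t/t)=O(1)$. Expanding $\nabla F_t(h_t)=0$ around $h^*$ gives the limit law. Expanding $L$ gives the risk bound. ∎

## 4 Related Work

Beygelzimer et al. (2009) proved that importance weighted active learning is consistent for any query rule with a constant floor. That paper and Beygelzimer et al. (2010) also analyze rules whose query probabilities are built from deviation bounds. The entropy rule of UPAL has no such safeguard. Farquhar et al. (2021) give unbiased estimators that avoid repeated queries.

The closest results on vanishing floors treat the query rule as arbitrary. Bibaut et al. (2021) and Hadad et al. (2021) allow floors $t^{-\kappa}$ with $\kappa<1$. The preprint arXiv:2612.12124 studies vanishing exploration under a correctly specified logistic model. In adaptive importance sampling, Portier and Delyon (2018) obtain limit laws like Corollary 1 under uniform moment conditions on the weights, and Delyon and Portier (2021) use a vanishing safe mixture. The step from convergence to Corollary 1 is standard. What is new here is convergence when the weights are not controlled in advance. Bach (2007) and Fithian and Hastie (2014) handle misspecified logistic models with a sampling distribution that is fixed or set by a pilot estimate.

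Dasgupta and Hsu (2008) explain how unweighted uncertainty sampling can miss a cluster, and Mussmann and Liang (2018) analyze its local optima. The simple example in Theorem 1(b) is in the spirit of the traps of the two-armed bandit algorithm (Lamberton et al., 2004). The need for several rare events at once in Theorem 2 recalls Hajek's (1988) cooling schedules. Theorem 3 has a bandit analogue in Bastani et al. (2021), where diverse covariates replace exploration. Lemma 1(b) is close to the logarithmic bounds on dual variables of Straszak and Vishnoi (2019). The volume argument adapts the determinant potential of Lai and Wei (1982).

## 5 Conclusions and Discussion

Unbiasedness alone does not make UPAL converge, but with the logistic loss very little more is needed. A floor of $1/(t\ln t)$ suffices on finite pools, and $1/t$ suffices on infinite pools. With noisy labels and a regular marginal, no floor is needed.

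The results are asymptotic and give no useful bound on the time before convergence sets in. They also leave some borderline cases open:

- For finite pools, non-summable floors smaller than $1/(t\ln t)$.
- For infinite pools, the exponents between $1/(2d)$ and $10/(d-1)$, and the exponent $b=1$, which our construction does not cover. Exponents $b>1$ fail by Theorem 1(b).
- For Theorem 3, whether A3 can be replaced by the assumption that the features span $\mathbb R^d$.

## A Some results on martingales and convex sets

**Lemma A.** *Let $X_t\ge0$ be adapted and integrable, and put $A_t=\sum_{t'\le t}\mathbb E[X_{t'}\mid\text{past}]$.*

(a) *For $K\ge3$, with probability at least $1-1/\ln K$, all $t$ satisfy $\sum_{t'\le t}X_{t'}\le(A_t+K)\ln^2(A_t+K)$.*

(b) *If $X_t\le\omega$ for all $t$, then with probability at least $1-e^{-z}$, all $t$ satisfy $\sum_{t'\le t}X_{t'}\ge A_t/2-\omega z$.*

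*Proof.* (a) Let $\psi(x)=x\ln^2x$. The sum $\sum_tX_t/\psi(A_t+K)$ has expectation at most $\int_K^\infty dx/\psi(x)=1/\ln K$. Apply Markov's inequality and the monotonicity of $\psi$.

(b) Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big((A_t/2-\sum_{t'\le t}X_{t'})/\omega\big)$ is a nonnegative supermartingale. Apply its maximal inequality. ∎

We also use the following classical facts. For martingale theory see Hall and Heyde (1980).

**Hájek–Rényi–Chow inequality.** If $Y_k$ is a square-integrable martingale with $Y_0=0$, and $0<c_1\le c_2\le\cdots$, then
$$\mathbb P(\exists k:|Y_k|\ge c_k)\le\sum_k\mathbb E(Y_k-Y_{k-1})^2/c_k^2.$$

**Conditional Borel–Cantelli lemma.** For adapted $X_k\in[0,1]$, the series $\sum X_k$ and $\sum\mathbb E[X_k\mid\text{past}]$ almost surely converge or diverge together.

**Martingale central limit theorem.** Let $Y_t$ be a vector martingale whose averaged conditional increment covariances converge in probability to a constant matrix $\Sigma$. If the conditional Lindeberg condition holds, then $Y_t/\sqrt t\Rightarrow N(0,\Sigma)$.

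**Steinitz's theorem.** An interior point of the convex hull of $S\subseteq\mathbb R^d$ is interior to the convex hull of at most $2d$ points of $S$.

**Auerbach's lemma.** Every origin-symmetric convex body in $\mathbb R^d$ contains a basis in which all points of the body have coordinates in $[-1,1]$.
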